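# The Global Convergence of Alternating Minimization at Positive Temperature: Small Training Loss from Every Initialization at Nearly Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization promises to train neural networks through simple subproblems, without differentiating the activation and without restricting the starting point. Its existing guarantees either stop at stationary points or require a special initialization and no more samples than input dimensions. We take the tolerance constraint and the hidden-layer blocks of the DLAM algorithm of Wang et al., and replace each block minimizer by a sample from the corresponding Gibbs density. For networks with one hidden layer, we prove that this method reaches expected training loss $\eta$ in polynomial time **from every initialization**. For arbitrary bounded labels on $n$ random inputs in dimension $d$, where $\mathrm{poly}((\log n)/\eta)\le d\le n$, it needs only $(n/d)\,\mathrm{poly}((\log n)/\eta)$ neurons. The theorem covers ReLU and every bounded nonconstant monotone activation, continuous or not. For the sign activation, the width is optimal up to the last factor. In contrast, we show that unregularized DLAM started from a forward pass never changes a hidden weight.

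## 1 Introduction

Stochastic gradient descent needs an informative derivative at every unit. It receives almost none from a saturated sigmoid, and none from a dead ReLU or a sign unit. Alternating minimization methods instead make the hidden states into variables and update one block at a time [4, 5]. The DLAM algorithm of Wang et al. [1] relaxes the equation $a=h(z)$ to $|a-h(z)|\le\varepsilon$. If $h$ is quasilinear, that is, monotone, all subproblems become convex. Its aim is convergence from any starting point, for such activations, without matrix inversion.

Two obstacles separate this aim from a guarantee that the network is trained. **1. Blockwise optimality says little about the loss.** A network of dead neurons can be a fixed point. The known theorem on global minima [8] needs a bi-Lipschitz activation, a controlled initialization, and $n\le d$. **2. The tolerance constraint transmits no force.** The update of $a$ keeps the current $z$ feasible, so nothing makes $z$ move. This can freeze all hidden layers (Section 5).

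Both obstacles disappear at positive temperature. We study *tempered alternating minimization* (TAM), in which each block minimizes energy minus entropy. TAM is a fixed Markov chain, with no restarts and no annealing. Our contributions are as follows.

- We give a convex regularizer under which the conditional law of each neuron's weights is strongly log-concave. This holds for all data and all states of the other neurons, even if the activation jumps.
- We prove that after polynomially many sweeps, from any initial weights, TAM competes with every distribution of neurons, up to explicit entropy and fluctuation terms (Theorem 1).
- We show that these terms are small at nearly optimal width (Theorem 2). A high threshold makes each neuron respond to few samples, so the regularizer costs little capacity.

Section 2 reviews earlier work. Section 3 describes the formulation and the algorithm, and Section 4 gives the convergence results. Section 5 compares them with DLAM and with a lower bound on the width. Section 6 concludes.

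## 2 Related Work

Three lines of work are relevant.

**Alternating minimization for deep learning.** Auxiliary variables were used by Carreira-Perpiñán and Wang [4] and Taylor et al. [5]. Zeng et al. [6] and Xu et al. [7] studied convergence to critical points of penalized objectives. The tolerance constraint of [1] was accelerated in [2, 3]. The closest guarantee is that of Akiyama [8]. It gives arbitrarily small loss at any depth, for linearly independent inputs and a controlled initialization. It requires a bi-Lipschitz activation, or ReLU with skip connections.

**Fitting data with few neurons.** Baum [14] constructed threshold networks with about $n/d$ neurons. Nearly optimal sizes are reached for ReLU or smooth activations by Daniely [10], Bubeck et al. [11], Montanari and Zhong [12], and Bombari et al. [13]. These works use a random initialization or build the network incrementally. Our comparison network displaces random neurons toward the labels, as in [10, 11]. Sparse activity through high thresholds appears in Kanerva [16] and Vershynin [15].

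**Training at positive temperature.** Piccioli et al. [9] proposed a Gibbs sampler for networks with noisy hidden variables and studied its thermalization empirically. Tsipory et al. [20] use a thermodynamic argument for deep networks with smooth activations. Mean-field Langevin dynamics converges globally [17, 18, 19], but its standard rates are exponentially poor in the inverse temperature. Our neuron-replacement argument adapts the convexity argument of those works. Drawing conclusions before a chain has mixed follows Liu et al. [21]. Our Gaussian splitting step is related to the proximal sampler [22].

We know of no earlier local training dynamics with a polynomial-time guarantee from every initialization at nearly optimal width.

## 3 The TAM algorithm

Section 3.1 states the problem, and Section 3.2 gives the updates.

### 3.1 Problem Formulation

Table 1: Notation

| Notation | Description |
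|---|---|
| $n,d,m$ | Numbers of samples, inputs and hidden neurons; $m$ is even |
| $x_i,\ y_i$ | Unit input vectors (the rows of $X$) and labels in $[-1,1]$ |
| $w_j,\ z_j,\ a_j$ | Weights in $\mathbb R^d$, and pre-activations and activations in $\mathbb R^n$, of neuron $j$ |
| $v_j=(-1)^j$ | Fixed output signs |
| $\rho\ge1,\ \sigma=\rho^{-1/2}$ | Penalty parameter and its length scale |
| $\varepsilon\in(0,1]$ | Tolerance |
| $\xi,\ \xi_j$ | Independent standard normal variables |
| $C$ | An absolute constant that may change between occurrences |

Let $H$ be the Huber loss: $H(e)=e^2/2$ for $|e|\le1$, and $H(e)=|e|-1/2$ otherwise.

**Problem 1.** Over networks $\mathcal N$ with $m$ hidden neurons and activation $h$, minimize
$$\mathcal L(\mathcal N)=\frac1n\sum_i H(\mathcal N(x_i)-y_i).$$

We work with a rescaling $g(t)=A_1(h(A_2t+A_3)-\inf h)$ and an output scale $M>0$. Since $\sum_jv_j=0$,
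$$\mathcal N(x)=\frac1M\sum_jv_j\,g(w_j\cdot x+\sigma\xi_j)\tag{1}$$
is an ordinary network with activation $h$ once the biases $\sigma\xi_j$ have been drawn.

Let $f=\sum_jv_ja_j$, and let $R(f)=\sum_iR_i(f_i)$ be a convex loss. Following [1], set
$$F=R(f)+\sum_j\Big[\Omega(w_j)+\frac\rho2\|z_j-Xw_j\|^2+\mathbb I\big(\|a_j-g(z_j)\|_\infty\le\varepsilon\big)\Big],\tag{2}$$
where $\mathbb I$ is zero if its condition holds and $+\infty$ otherwise. The regularizer combines weight decay with a one-sided activity penalty:
$$\Omega(w)=\frac12\|w\|^2+\frac c2\sum_i(x_i\cdot w-b_0)_+^2 .\tag{3}$$

**Problem 2.** Over probability densities $\nu$ on the $D=m(d+2n)$ variables $(W,z,a)$, minimize the free energy
$$\mathcal F(\nu)=\mathbb E_\nu F+\int\nu\log\nu.$$

Problem 2 only defines the algorithm. Our final guarantee concerns Problem 1.

### 3.2 The TAM algorithm

Fix the joint law of all variables outside one block. Minimizing $\mathcal F$ over the conditional law of that block is a convex problem. Its solution is the density proportional to $e^{-F}$. Alternating minimization of $\mathcal F$ is therefore carried out by Gibbs sampling.

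**Algorithm 1** TAM

**Require:** arbitrary weights $W^0$ and a horizon $T$.

1. Set $z_j=Xw_j^0$ and $a_j=g(z_j)$. Draw $t^*$ uniformly from $\{1,\dots,T\}$.
2. Repeat the following sweep $t^*$ times:
   - for every $(j,i)$, update $z_{ji}$ and then $a_{ji}$;
   - then update every coordinate of every $w_j$.
3. Draw $\xi_1,\dots,\xi_m$ and output the network (1).

**1. Update $z_{ji}$.** Draw from $N(x_i\cdot w_j,\sigma^2)$ restricted to $\{t:|g(t)-a_{ji}|\le\varepsilon\}$. By quasilinearity, this set is an interval.

**2. Update $a_{ji}$.** Draw from the density proportional to $e^{-R_i(f_i)}$ on $[g(z_{ji})-\varepsilon,g(z_{ji})+\varepsilon]$.

**3. Update a coordinate of $w_j$.** Draw from its conditional density, which is log-concave and piecewise Gaussian.

We use these separate updates when $g$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. For general $g$, we draw $(z_{ji},a_{ji})$ as one block and set $\Lambda=1$. Under the assumptions below, this pair can be drawn by rejection in $O(1)$ expected trials, proposing $z_{ji}$ from $N(x_i\cdot w_j,2\sigma^2)$. No update inverts a matrix or differentiates $g$.

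Let $F^0$ be the initial value of $F$. All running times are polynomial in
$$P=2mnd\,\rho\Lambda(1+F^0)/\varepsilon .$$

## 4 Convergence Analysis

Section 4.1 lists the assumptions. Section 4.2 states three properties of TAM and derives the main theorems.

### 4.1 Assumptions

Let $C_0\ge1$ be the absolute constant fixed after Lemma 2. In (3), take $c=C_0\beta\rho$.

**Assumption 1 (Loss).** Each $R_i$ is nonnegative, convex and $\beta$-Lipschitz, where $\beta\le1/(2C_0)$. Its derivative is $\tau$-Lipschitz.

**Assumption 2 (Quasilinearity).** The function $g$ is nonnegative and nondecreasing, and $g(t+\sigma)-g(t)\le1$ for all $t$. There are $0<b_0<b$ and $\lambda\le\sigma^2/n$ such that
$$g(b)\le\lambda,\qquad e^{-(b-b_0)^2/(4\sigma^2)}\le\lambda .$$

Theorem 2 will meet these assumptions by rescaling. It uses two definitions.

**Definition 1.** An activation $h$ is *admissible* if it is nondecreasing, nonconstant and bounded below, and $h(t)-\alpha t$ is bounded on $[0,\infty)$ for some $\alpha\ge0$.

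Sigmoid, tanh, sign, ReLU, softplus and ELU are admissible. Nonincreasing activations are handled by a change of sign.

**Definition 2.** The inputs have the *$(k,\delta)$ restricted isometry property* (RIP) if $\|X_IX_I^T-\mathrm{Id}\|\le\delta$ for every set $I$ of at most $k$ rows.

### 4.2 Key Convergence Results

Let $\pi\propto e^{-F}$, and let $\nu_t$ be the law after $t$ sweeps. Write $\mathrm{Var}_B$ for the variance under $\pi$ conditional on everything outside block $B$. Write $\mathrm{Var}_j$ when the whole neuron $(w_j,z_j,a_j)$ is left free. Under Assumptions 1 and 2, the following properties hold. They are proved in Appendices B–D.

**Property 1 (Boundedness).** *We have $\mathcal F(\nu_1)\le P^C$. Every density satisfies $\mathcal F(\nu)\ge\frac12\mathbb E_\nu F-CD$.*

**Property 2 (Sufficient Descent).** *For every $t\ge1$ and every block $B$,*
$$\mathcal F(\nu_t)-\mathcal F(\nu_{t+1})\ge D^{-1}\,\mathbb E_\pi\mathrm{Var}_B\sqrt{\nu_t/\pi}.$$

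**Property 3 (Neuron Bound).** *For every $G\in L^2(\pi)$ and every $j$,*
$$\mathbb E_\pi\mathrm{Var}_jG\le P^C\sum_{B\text{ in neuron }j}\mathbb E_\pi\mathrm{Var}_BG .$$

Given the other neurons, the law of one neuron under $\pi$ has density proportional to
$$\exp\Big(-\Omega(w)-\frac\rho2\|z-Xw\|^2-\sum_i\ell_i(a_i)\Big)\mathbf 1\{\|a-g(z)\|_\infty\le\varepsilon\},\tag{4}$$
where each $\ell_i$ is $\beta$-Lipschitz. We call any law of this form a *neuron law*. When all $\ell_i=0$, its $w$-marginal is $\gamma_\Omega\propto e^{-\Omega}$.

Define the smoothed activation and the local variation by
$$\bar g(u)=\mathbb E\,g(u+\sigma\xi),\qquad V(u)=\int e^{-(t-u)^2/(4\sigma^2)}\,dg(t).$$
For two laws $\mu_\pm$ on $\mathbb R^d$, write $u_i=x_i\cdot w$ and put
$$f^*=\frac m2\big(\mathbb E_{\mu_+}\bar g(Xw)-\mathbb E_{\mu_-}\bar g(Xw)\big),$$
$$S_1=\sup\mathbb E\sum_i\big(V(u_i)+\varepsilon^2\big),\qquad S=\sup\mathbb E\sum_i\big(\bar g(u_i)^2+V(u_i)+\varepsilon^2\big).$$
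The first supremum is over neuron laws. The second is over neuron laws and $\mu_\pm$. Let $\hat f_i=M\mathcal N(x_i)$ be the unscaled predictions of the network returned by TAM.

**Theorem 1.** *Under Assumptions 1 and 2, for all inputs, all $W^0$, and all $\mu_\pm$,*
$$\mathbb ER(\hat f)\le R(f^*)+\frac m2\sum_\pm\mathrm{KL}(\mu_\pm\|\gamma_\Omega)+C\Big(\tau mS+\beta\sqrt{nmS_1}+\beta^2mS_1\Big)+\frac{(1+\sqrt S)P^C}{\sqrt T},$$
*where $\mathrm{KL}$ denotes relative entropy.*

*Proof.* **Step 1: every neuron is nearly in equilibrium.** Let $\nu=T^{-1}\sum_{t=1}^T\nu_t$. A superscript $j$ on a law means that neuron $j$ is redrawn from its conditional law under $\pi$. Let $d_H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_{L^2}$.

Any random variable $G\ge0$ satisfies $\mathbb E(G-\sqrt{\mathbb EG^2})^2\le2\,\mathrm{Var}\,G$. Apply this conditionally to $G=\sqrt{\nu_t/\pi}$. Properties 2 and 3 give
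$$d_H^2(\nu_t,\nu_t^j)\le2\mathbb E_\pi\mathrm{Var}_jG\le P^C\big(\mathcal F(\nu_t)-\mathcal F(\nu_{t+1})\big).$$
By joint convexity of $d_H^2$ and Property 1, $d_H^2(\nu,\nu^j)\le P^C/T$.

The free energy is convex and does not increase under resampling. So Property 1 also gives $\mathbb E_\nu F,\ \mathbb E_{\nu^j}F\le P^C$. By Cauchy–Schwarz,
$$|\mathbb E_\nu\Gamma-\mathbb E_{\nu^j}\Gamma|\le P^C/\sqrt T\qquad\text{whenever }|\Gamma|\le\sqrt{1+F}.\tag{5}$$
We have $\|W\|^2\le2F$, $|z_{ji}|\le2\sqrt{2F}$ and $|a_{ji}|\le3+|z_{ji}|/\sigma$. Thus (5) applies to each test function below after division by $(1+\sqrt S)P^C$. We write "err" for any term bounded by $(1+\sqrt S)P^C/\sqrt T$.

**Step 2: equilibrium of all neurons bounds the loss.** Let $\mu_j$ be $\mu_+$ or $\mu_-$ according to the sign of $v_j$. Extend it to $(w,z,a)$ by the conditional law in (4) with all $\ell_i=0$. Then $\bar a_j:=\mathbb E_{\mu_j}a$ satisfies $\sum_jv_j\bar a_j=f^*$.

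Fix the other neurons. Put $f^{-j}=f-v_ja_j$, and let $\pi_j$ be the conditional law of neuron $j$. The Gibbs variational principle gives
$$\mathbb E_{\pi_j}R(f^{-j}+v_ja)\le\mathbb E_{\mu_j}R(f^{-j}+v_ja)+\mathrm{KL}(\mu_j\|\gamma_\Omega).$$
By Lemma 2(b), $\mathbb E\|a\|^2\le CS$ under both laws. Convexity on the left and smoothness on the right yield
$$v_j\langle\nabla R(f^{-j}),\mathbb E_{\pi_j}a-\bar a_j\rangle\le\mathrm{KL}(\mu_j\|\gamma_\Omega)+C\tau S .$$
Set $\Gamma_j=v_j\langle\nabla R(f),a_j-\bar a_j\rangle$. Since $\|\nabla R(f)-\nabla R(f^{-j})\|\le\tau\|a_j\|$, the same bound holds for $\mathbb E_{\nu^j}\Gamma_j$, with a larger $C$. Moreover,
$$\sum_j\Gamma_j=\langle\nabla R(f),f-f^*\rangle\ge R(f)-R(f^*).$$
Hence (5) gives
$$\mathbb E_\nu R(f)\le R(f^*)+\frac m2\sum_\pm\mathrm{KL}(\mu_\pm\|\gamma_\Omega)+C\tau mS+\mathrm{err}.\tag{6}$$

**Step 3: the auxiliary variables can be discarded.** Put
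$$e_j=a_j-\bar g(Xw_j),\qquad \bar f=\sum_jv_j\bar g(Xw_j),\qquad r=\sqrt{mS_1/n}\ge\varepsilon.$$
Let $\chi(t)=\max(-1,\min(1,t/r))$ and $\Gamma'_j=v_j\sum_ie_{ji}\,\chi(f_i-\bar f_i)$. Since $|t|\le r+t\chi(t)$,
$$\|f-\bar f\|_1\le nr+\sum_j\Gamma'_j .$$
Removing $v_je_{ji}$ from the argument of $\chi$ changes $\chi$ by at most $|e_{ji}|/r$. The remaining argument depends only on the other neurons. Lemma 2(b) therefore gives $\mathbb E_{\nu^j}\Gamma'_j\le C(\beta+1/r)S_1$, and so
$$\mathbb E_\nu\|f-\bar f\|_1\le C\big(\sqrt{nmS_1}+\beta mS_1\big)+\mathrm{err}.$$

Given $W$, the variable $\hat f_i$ has mean $\bar f_i$. By Lemma 1, its variance is at most $C\sum_jV(x_i\cdot w_j)$. Using $|t|\le r+t^2/r$ and (5),
$$\mathbb E\|\hat f-\bar f\|_1\le C\sqrt{nmS_1}+\mathrm{err}.$$
Since $R$ is $\beta$-Lipschitz in the $\ell_1$ norm, these two bounds and (6) prove the theorem. □

Our main result shows that all terms in Theorem 1 can be made small at once.

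**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $h$ be admissible and $Q\ge C_1\log n$, where $n\ge3$. Suppose that the inputs have the $(k,Q^{-4})$ RIP, where $Q^3\le k\le n$. Let*
$$m\ge Q^{30}\,n/k,\qquad 0<\varepsilon\le1/n .$$
*Run TAM with the parameters chosen below and $T\ge P^{C_1}$. Then, for every label vector in $[-1,1]^n$ and every initialization,*
$$\mathbb E\,\mathcal L(\mathcal N)\le C_1/Q .$$

*Proof.* Set
$$\sigma=Q^{-3},\quad\beta=Q^{-13},\quad\theta=Q^{-14},\quad\lambda=e^{-Q},\quad k_0=k/Q,\quad s=k_0/n,\quad M=\theta sm.$$
Define $b$ by $\mathbb P(\xi>b)=s$, and let $b_0=b-1/b$. Since $1/n\le s\le1/Q$, we have $2\le b\le\sqrt Q$. Take
$$R_i(t)=\beta M\,H(t/M-y_i).$$
Then $\tau=\beta/M$ and $\mathcal L(\mathcal N)=R(\hat f)/(\beta Mn)$.

If $\alpha=0$, take
$$g(t)=\frac{h(A(t-b-1/(2b)))-\inf h}{\sup h-\inf h}.$$
If $\alpha>0$, take $g(t)=\frac b{\alpha A}\big(h(A(t-b))-\inf h\big)$, which tends uniformly to $b(t-b)_+$ as $A\to\infty$. In both cases a large enough $A$ gives
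$$g(b)\le\lambda,\quad g(b+1/b)\ge\tfrac12,\quad g(t)\le1+b(t-b)_+,\quad g(t+\sigma)-g(t)\le1.\tag{7}$$
Assumptions 1 and 2 now hold. Lemmas 4 and 5 in Appendix E supply laws $\mu_\pm$ such that
$$\|f^*-My\|_1\le\frac{CMn}Q,\quad\sum_\pm\mathrm{KL}(\mu_\pm\|\gamma_\Omega)\le C\theta^2k_0,\quad S\le Ck_0,\quad S_1\le\frac{Ck_0}{Q^2}.$$
Divide Theorem 1 by $\beta Mn$ and use $H(e)\le|e|$:
$$\mathbb E\mathcal L\le C\Big(\frac1Q+\frac\theta\beta+\frac1{\theta^2sm}+\frac1{Q\theta\sqrt{sm}}+\frac\beta{\theta Q^2}\Big)+\frac{P^C}{\sqrt T}.$$
Since $sm\ge Q^{29}$, every term is at most $C/Q$. □

**Corollary 1.** *Let the inputs be independent and uniform on the unit sphere, with $Q^{13}\le d\le n$. With probability at least $1-1/n$, the conclusion of Theorem 2 holds whenever $m\ge Q^{40}n/d$, simultaneously for all labels and all initializations.*

*Proof.* By [25, Theorem 5.65], the $(k,\delta)$ RIP holds with this probability if $d\ge C\delta^{-2}k\log n$. Take $\delta=Q^{-4}$ and $k=\lceil d/Q^{10}\rceil$. □

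To reach loss $\eta$, take $Q=C_1\max(\log n,1/\eta)$. With $\varepsilon=1/n$, the number of sweeps is polynomial in $n,m,d,\Lambda$ and $\|W^0\|$.

## 5 Comparison with DLAM and Optimality of the Width

### 5.1 Zero Temperature

Here we use the notation of [1]. The network has $L$ layers, and $\phi_l=\frac\rho2\|z_l-W_la_{l-1}-b_l\|^2$.

**Proposition 1.** *Start DLAM from a forward pass. Suppose that $W_l^0$ minimizes $\Omega_l$ for each $l<L$, as it does when $\Omega_l=0$. Then, for all data and all $\rho,\varepsilon_l>0$, no $W_l$ or $b_l$ with $l<L$ ever changes.*

*Proof.* We show by induction that $\phi_l=0$ for all $l<L$. While this holds, the gradients of these terms vanish. The updates therefore fix $W_l$ and $b_l$ for $l<L$, and fix $a_l$ for $l<L-1$. The variable $a_{L-1}$ may move, but it stays within tolerance of $h(z_{L-1})$. Each hidden $z_l$ thus remains feasible with zero cost, and is the unique solution of its subproblem. □

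In particular, minimizing (2) over the separate blocks of Algorithm 1 never leaves $W=0$. Sampling the same blocks trains the network.

This obstruction also shows that the stationarity claim in [1, Theorem 1] fails as stated. Take one hidden unit with $h(t)=t$, and two samples with inputs and labels both equal to $x=(1,-1)$. Let $R=\frac12\|z_2-x\|^2$, $\Omega_1=0$, $\Omega_2=\mathbb I(W_2=1)$ and $\varepsilon<1$. Then
$$W_1=b_1=b_2=0,\quad W_2=1,\quad z_1=0,\quad a_1=\varepsilon x,\quad z_2=\frac{1+\rho\varepsilon}{1+\rho}\,x$$
is a fixed point of the block updates. This problem is convex, and moving $(W_1,z_1,a_1)$ along $(1,x,x)$ decreases its objective. We use no convergence result from [1].

### 5.2 Width

A sign unit realizes at most $(n+1)^{d+1}$ patterns on $n$ points. A network with $m$ hidden sign units therefore has at most $(n+1)^{m(d+2)+1}$ output sign patterns.

For labels in $\{\pm1\}$, a loss of at most $1/8$ allows at most $n/4$ sign errors. By Hoeffding's inequality, one pattern serves at most a fraction $e^{-n/8}$ of the label vectors. Fitting all of them requires $m\ge n/(Cd\log n)$. For the sign activation, the width in Corollary 1 is thus optimal up to a power of $Q$, among all methods.

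## 6 Conclusion

At positive temperature, equilibrium of the scalar blocks forces equilibrium of whole neurons, and this forces a small loss. The result is a polynomial-time guarantee from every initialization, at nearly optimal width, that includes discontinuous activations.

The theorem has limits. It trains one hidden layer with fixed output weights, and it gives loss $O(1/Q)$ rather than exact interpolation. The exponents are large and have not been optimized. Training several hidden layers at once remains open.

## References

[1] J. Wang, F. Yu, X. Chen, L. Zhao. The global convergence of the alternating minimization algorithm for deep neural network problems. arXiv:1811.04187, 2018.

[2] J. Wang, H. Li, L. Zhao. Accelerated gradient-free neural network training by multi-convex alternating optimization. *Neurocomputing*, 2022.

[3] C. Yan, J. Xu, Q. Wang, Z. Peng. A triple-inertial accelerated alternating optimization method for deep learning training. arXiv:2503.08489.

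[4] M. Carreira-Perpiñán, W. Wang. Distributed optimization of deeply nested systems. *AISTATS*, 2014.

[5] G. Taylor et al. Training neural networks without gradients: a scalable ADMM approach. *ICML*, 2016.

[6] J. Zeng, T. Lau, S. Lin, Y. Yao. Global convergence of block coordinate descent in deep learning. *ICML*, 2019.

[7] J. Xu, C. Bao, W. Xing. Convergence rates of training deep neural networks via alternating minimization methods. arXiv:2208.14318.

[8] S. Akiyama. Block coordinate descent for neural networks provably finds global minima. *NeurIPS*, 2025.

[9] G. Piccioli, E. Troiani, L. Zdeborová. Gibbs sampling the posterior of neural networks. *J. Phys. A*, 2024.

[10] A. Daniely. Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. Preprint, 2020.

[11] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*, 2020.

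[12] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. *Ann. Statist.*, 2022.

[13] S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.

[14] E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.

[15] R. Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. *SIAM J. Math. Data Sci.*, 2020.

[16] P. Kanerva. *Sparse Distributed Memory*. MIT Press, 1988.

[17] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.

[18] A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

[19] F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.

[20] M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.

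[21] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

[22] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[23] F. Ascolani, H. Lavenant, G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

[24] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[25] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

# Appendix

## A Lemmas for the Proofs of Properties

We use the following known facts about a law $\mu\propto e^{-U}$ on $\mathbb R^d$, where $U$ is $\alpha_0$-strongly convex.

**(K1)** [24] We have $\mathrm{Var}_\mu G\le\alpha_0^{-1}\mathbb E_\mu\|\nabla G\|^2$. Adding a function of oscillation $r$ to $U$ multiplies this constant by at most $e^r$.

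**(K2)** [24] An $L$-Lipschitz function $G$ satisfies $\mu(G\ge\mathbb EG+t)\le e^{-\alpha_0t^2/(2L^2)}$. The logarithmic Sobolev and Talagrand inequalities give $W_2^2(\nu,\mu)\le\alpha_0^{-2}\mathbb E_\nu\|\nabla\log(\nu/\mu)\|^2$, where $W_2$ is the quadratic Wasserstein distance.

**(K3)** [23] If $\nabla U$ is $L$-Lipschitz, resampling a uniformly chosen coordinate contracts relative entropy to $\mu$ by the factor $1-\alpha_0/(Ld)$. Linearizing at $\mu$ gives
$$\mathrm{Var}_\mu G\le(2L/\alpha_0)\sum_{l=1}^d\mathbb E_\mu\mathrm{Var}_lG,$$
where $\mathrm{Var}_l$ is the conditional variance in coordinate $l$.

**Lemma 1.** *We have $V\le C$ and $|V'|\le C/\sigma$ everywhere, and $V\le C\lambda$ on $(-\infty,b_0]$. With $\Delta=g(u+\sigma\xi)-g(u)$,*
$$|\Delta|\le1+|\xi|,\qquad\mathbb E\big[e^{4|\xi|}|\Delta|\big]\le CV(u),\qquad|\bar g-g|+\sigma|\bar g'|+\sigma^2|\bar g''|\le CV.$$

*Proof.* The measure $dg$ has mass at most $2$ on a closed interval of length $\sigma$, and at most $\lambda$ on $(-\infty,b)$. Summing over intervals of length $\sigma$ proves the claims on $V$.

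The bound on $|\Delta|$ follows from Assumption 2. By monotonicity, $|\Delta|\le dg([u-\sigma|\xi|,u+\sigma|\xi|])$. The second bound now follows from Fubini's theorem and $\mathbb E[e^{4|\xi|};|\xi|\ge r]\le Ce^{-r^2/4}$. For the third, use
$$\bar g-g=\mathbb E\Delta,\qquad\sigma\bar g'=\mathbb E[\xi\Delta],\qquad\sigma^2\bar g''=\mathbb E[(\xi^2-1)\Delta].\qquad\square$$

Under (4), the pairs $(z_i,a_i)$ are independent given $w$. Each has density proportional to $e^{-\rho(z-u)^2/2-\ell(a)}$ on $|a-g(z)|\le\varepsilon$. Define
$$\varphi(z)=\log\int_{-\varepsilon}^\varepsilon e^{-\ell(g(z)+t)}dt,\qquad\Psi(u)=\log\mathbb Ee^{\varphi(u+\sigma\xi)}.$$

**Lemma 2.** *Let $\ell$ be $\beta$-Lipschitz with $\beta\le1$.*

*(a) We have $|\Psi-\varphi|+\sigma|\Psi'|+\sigma^2|\Psi''|\le C\beta V$.*

*(b) Under the law of the pair, $e=a-\bar g(u)$ satisfies $|\mathbb Ee|\le C\beta(V(u)+\varepsilon^2)$ and $\mathbb Ee^2\le C(V(u)+\varepsilon^2)$.*

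*Proof.* (a) Put $Y=\varphi(u+\sigma\xi)-\varphi(u)$, so that $|Y|\le\beta|\Delta|$. Lemma 1 gives $\mathbb Ee^Y\ge1/C$ and
$$\mathbb E\big[(1+\xi^2)|e^Y-1|\big]\le C\beta V.$$
Let $\mathbb E'$ denote expectation after tilting by $e^Y$. Then
$$\Psi-\varphi=\log\mathbb Ee^Y,\qquad\sigma\Psi'=\mathbb E'\xi,\qquad\sigma^2\Psi''=\mathbb E'(\xi^2-1)-(\mathbb E'\xi)^2.$$
The claim follows, using $V\le C$.

(b) When $\ell=0$, we have $e=\Delta+g(u)-\bar g(u)+\varepsilon U$, where $U$ is uniform on $[-1,1]$. Its mean is zero, and Lemma 1 gives $\mathbb E[e^2\exp|e|]\le C(V+\varepsilon^2)$. A general $\ell$ tilts this law by $\exp Y'$ with $|Y'|\le\beta|e|$, and the normalizer is at least $1/C$. Both bounds follow from $|\exp Y'-1|\le\beta|e|\exp|e|$. □

Fix $C_0\ge1$ so that $|\Psi''|\le C_0\beta\rho$ everywhere and $|\Psi''|\le C_0\beta\rho\lambda$ on $(-\infty,b_0]$.

**Lemma 3.** *The $w$-marginal of every neuron law has a $\frac12$-strongly convex potential.*

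*Proof.* The potential is $U(w)=\Omega(w)-\sum_i\Psi_i(u_i)$. Its gradient is Lipschitz, and almost everywhere
$$\nabla^2U=\mathrm{Id}+\sum_i\big(c\,\mathbf 1\{u_i>b_0\}-\Psi_i''(u_i)\big)x_ix_i^T\succeq(1-C_0\beta\rho\lambda n)\,\mathrm{Id}\succeq\tfrac12\mathrm{Id}.\qquad\square$$

## B Proof of Property 1

*Proof.* We have $R\ge0$, $\Omega(w)\ge\|w\|^2/2$ and $\sigma,\varepsilon\le1$. The Gibbs variational principle therefore gives
$$\mathcal F(\nu)-\tfrac12\mathbb E_\nu F\ge-\log\int e^{-F/2}\ge-CD.$$

During the first sweep each block is drawn once, so $\nu_1$ is the product of the successive conditional densities. Let $F_{\rm old}$ be the value just before block $B$ is drawn, and put $Z_B=\int e^{-(F-F_{\rm old})}\,dB$. Telescoping gives
$$\mathcal F(\nu_1)=F^0-\sum_B\mathbb E\log Z_B .$$
We bound $Z_B$ from below for each type of block.

- For $z_{ji}$, the current state has $z_{ji}=x_i\cdot w_j$ and $a_{ji}=g(z_{ji})$. Hence $Z_B\ge\min(\sigma,\varepsilon/\Lambda)$.
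- For $a_{ji}$, the Lipschitz bound on $R_i$ gives $Z_B\ge\varepsilon/C$.
- For a pair, integrating over $|z_{ji}-x_i\cdot w_j|\le\sigma$ gives $Z_B\ge\sigma\varepsilon/C$.
- For a weight coordinate, the curvature is at most $1+2\rho n$. Integrating on the downhill side gives $Z_B\ge1/(C\sqrt{\rho n})$.

Thus $\mathcal F(\nu_1)\le F^0+CD\log P\le P^C$. □

## C Proof of Property 2

*Proof.* The free energy equals $\mathrm{KL}(\cdot\|\pi)$ up to a constant. Suppose one block update takes $\nu$ to $\nu'$. The chain rule for relative entropy gives
$$\mathcal F(\nu)-\mathcal F(\nu')=\mathrm{KL}(\nu\|\nu')\ge d_H^2(\nu,\nu').$$
A sweep has at most $D$ updates. By the triangle inequality and Cauchy–Schwarz, every intermediate law $\nu'$ of sweep $t+1$ satisfies
$$d_H^2(\nu_t,\nu')\le D\big(\mathcal F(\nu_t)-\mathcal F(\nu_{t+1})\big).$$
Take $\nu'$ just after block $B$ is drawn. Then $\sqrt{\nu'/\pi}$ does not depend on $B$. Hence $\mathbb E_\pi\mathrm{Var}_B\sqrt{\nu_t/\pi}\le d_H^2(\nu_t,\nu')$. □

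## D Proof of Property 3

*Proof.* After conditioning on the other neurons, it suffices to treat a neuron law.

We first record a fact about any pair $(Y,Z)$. Suppose that $\mathrm{Var}\,G\le K\,\mathbb E\mathrm{Var}(G|Y)$ for all functions $G$ of $Z$ alone. Then every function of the pair satisfies
$$\mathrm{Var}\,G\le(2K+1)\big(\mathbb E\mathrm{Var}(G|Y)+\mathbb E\mathrm{Var}(G|Z)\big).\tag{8}$$
To see this, let $G_Z=\mathbb E[G|Z]$. Then $\mathrm{Var}\,G=\mathbb E\mathrm{Var}(G|Z)+\mathrm{Var}\,G_Z$, and
$$\mathbb E\mathrm{Var}(G_Z|Y)\le\mathbb E(G_Z-\mathbb E[G|Y])^2\le2\mathbb E\mathrm{Var}(G|Z)+2\mathbb E\mathrm{Var}(G|Y).$$

**One pair, given $w$.** The marginal of $z$ has potential $\rho(z-u)^2/2-\varphi(z)$. By Lemma 2, this is a bounded perturbation of $\rho(z-u)^2/2-\Psi(z)$, which is $(\rho/2)$-strongly convex. By (K1), its Poincaré constant is at most $C\sigma^2$. In particular, $\mathrm{Var}(z|w)\le C\sigma^2$.

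Suppose that $z$ and $a$ are updated separately. Fix a smooth probability density $\psi$ with compact support in $(-1,1)$. For a function $G$ of $a$, set
$$\tilde G(z)=\int G(g(z)+\varepsilon t)\psi(t)\,dt.$$
Given $z$, the density of $a$ is within a constant factor of uniform. Since $\int\psi=1$ and $\int\psi'=0$, Cauchy–Schwarz gives
$$\mathbb E[(G-\tilde G)^2|z]\le C\,\mathrm{Var}(G|z),\qquad|\tilde G'(z)|^2\le C(\Lambda/\varepsilon)^2\mathrm{Var}(G|z).$$
The Poincaré inequality for $\tilde G$ now yields $\mathrm{Var}\,G\le C(\Lambda/\varepsilon)^2\mathbb E\mathrm{Var}(G|z)$. By (8), the variance of any function of the pair is at most $P^C$ times the sum of its two expected block variances. If the pair is one block, there is nothing to prove.

The pairs are independent given $w$. The Efron–Stein inequality therefore gives, for every $G$,
$$\mathbb E\mathrm{Var}(G|w)\le P^C\sum_{B\text{ in }(z,a)}\mathbb E\mathrm{Var}_BG .\tag{9}$$

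**The weights, given $(z,a)$.** Their potential is $1$-strongly convex, and its gradient is $(1+2\rho n)$-Lipschitz. By (K3),
$$\mathbb E\mathrm{Var}(G|z,a)\le C\rho n\sum_{B\text{ in }w}\mathbb E\mathrm{Var}_BG .\tag{10}$$

**The two groups together.** Let $G$ depend only on $(z,a)$, and put $\bar G(w)=\mathbb E[G|w]$. Differentiating the conditional density gives
$$\nabla\bar G=\rho\sum_i\mathrm{Cov}(G,z_i|w)\,x_i.$$
Bessel's inequality, $\mathrm{Var}(z_i|w)\le C\sigma^2$ and $\|X\|^2\le n$ yield $\|\nabla\bar G\|^2\le C\rho n\,\mathrm{Var}(G|w)$. By Lemma 3 and (K1), $\mathrm{Var}\,G\le C\rho n\,\mathbb E\mathrm{Var}(G|w)$. Apply (8) with $Y=w$ and $Z=(z,a)$, and then use (9) and (10). □

## E Lemmas for the Proof of Theorem 2

We use the parameters of Theorem 2 and put $\delta=Q^{-4}$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. Call a quantity *negligible* if it is at most $(nQ)^Ce^{-Q/2}$. For large $C_1$, such quantities are absorbed by every bound below.

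Let $p_v$ be the $N(0,v)$ density. Gaussian tail estimates give $bs\le p_1(b)\le Cbs$ and
$$\mathbb E\big[1+b^2(\xi-b)^2;\ \xi>b-3/b\big]\le Cs .\tag{11}$$
For $1\le v\le1+b^{-2}$, we also have
$$bs/C\le\int p_v\,dg\le Cbs .\tag{12}$$
For the lower bound, integrate over $[b,b+1/b]$ and use (7). For the upper bound, write $\int p_v\,dg=v^{-1}\int t\,g(t)p_v(t)\,dt$. Then use (7) and $p_v(b+r)\le Cp_1(b)e^{-br/2}$ for $r\ge0$.

Define
$$I(w)=\{i:u_i>b-2/b\},\qquad N(w)=\max_{|J|\le k}\big\|(X_Jw-b+3/b)_+\big\|.$$
By the RIP, $N$ is $\sqrt2$-Lipschitz. Also $\min(|I(w)|,k)\le b^2N(w)^2$. Call $w$ *sparse* if $N(w)\le\sqrt k/(4b)$, in which case $|I(w)|\le k/16$.

Consider a law with a $\frac12$-strongly convex potential and $\mathbb EN^2\le Ck_0/b^2$. Then $\mathbb EN\le\sqrt k/(8b)$, and $k/b^2\ge Q^2$. Hence (K2) gives
$$\mathbb P(w\text{ is not sparse})\le e^{-Q},\qquad\mathbb E|I(w)|\le Ck_0,\qquad\mathbb EN^4\le Cn^2.\tag{13}$$
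By (11), this applies to $\gamma$.

**Lemma 4.** *Let $\mu$ be the $w$-marginal of a neuron law.*

*(a) We have $\mathbb E_\mu N^2\le Ck_0/b^2$, so (13) holds for $\mu$.*

*(b) If $\chi$ is $L$-Lipschitz and $|\chi|\le CL\lambda$ on $(-\infty,b_0]$, then*
$$\sum_i|\mathbb E_\mu\chi(u_i)-\mathbb E\chi(\xi)|\le CL\beta\rho k_0.$$

*(c) We have $\mathbb E_\mu\sum_i\bar g(u_i)^2\le Ck_0$ and $S_1\le Ck_0/Q^2$.*

*Proof.* Let $U$ be the potential from Lemma 3. Then $\nabla U-w=\sum_it_ix_i$, where $t_i=c(u_i-b_0)_+-\Psi_i'(u_i)$. For $i\in I(w)$ we have $|t_i|\le C\beta\rho(1+(u_i-b)_+)$. The other $t_i$ are negligible.

Use the RIP and (11) on sparse $w$, and Cauchy–Schwarz with (13) elsewhere. This gives $\mathbb E_\gamma\|\nabla U-w\|^2\le C(\beta\rho)^2k_0$. By (K2), there is a coupling of $w\sim\mu$ and $w'\sim\gamma$ with
$$\mathbb E\|w-w'\|^2\le C(\beta\rho)^2k_0 .$$
Since $N$ is Lipschitz and $\beta\rho\le1/b$, this proves (a).

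For (b), let $J=I(w)\cup I(w')$. Indices outside $J$ contribute $L$ times a negligible amount. If both vectors are sparse, the RIP gives
$$\sum_{i\in J}|x_i\cdot(w-w')|\le\sqrt{2|J|}\,\|w-w'\|.$$
Otherwise this sum is at most $n\|w-w'\|$. Cauchy–Schwarz and (13) prove (b).

For (c), Lemma 1 and (7) give $\bar g\le C\lambda$ on $(-\infty,b_0]$, and $\bar g(u)\le C+b(u-b)_+$ everywhere. For sparse $w$, therefore,
$$\sum_i\bar g(u_i)^2\le C|I(w)|+Cb^2N^2+\text{negligible}.$$
For every $w$, the sum is at most $Cn(1+b^2N^2)$. The first claim follows from (a) and (13).

Finally, $\mathbb EV(\xi)=\sqrt{4\pi}\,\sigma\int p_{1+2\sigma^2}\,dg\le C\sigma bs$ by (12). Applying (b) to $V$ gives
$$S_1\le Ck_0(\sigma b+\beta\rho/\sigma)+n\varepsilon^2\le Ck_0/Q^2.\qquad\square$$

**Lemma 5.** *For every $y\in[-1,1]^n$ there are laws $\mu_\pm$ such that*
$$\sum_\pm\mathrm{KL}(\mu_\pm\|\gamma_\Omega)\le C\theta^2k_0,\qquad S\le Ck_0,\qquad\|f^*-My\|_1\le CMn/Q .$$

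*Proof.* Expectations over $w$ are under $\gamma_\Omega$, to which Lemma 4 applies. By (12),
$$\kappa:=\mathbb E\bar g'(\xi)=\int p_{1+\sigma^2}\,dg\ge bs/C .$$
Set $\vartheta=M/(m\kappa)$, so that $\vartheta\le C\theta/b$.

Let $\chi$ rise linearly from $0$ to $1$ on $[b-2/b,b_0]$ and be constant on either side. Let
$$\zeta(w)=\min\big(1,(2-4bN(w)/\sqrt k)_+\big),\qquad p(w)=\vartheta\,\zeta(w)\sum_iy_i\chi(u_i)x_i .$$
Define $\mu_\pm$ as the laws of $w\pm p(w)$. Write $q_i=x_i\cdot p(w)$ and $I=I(w)$.

**Size of the displacement.** We have $\zeta=1$ on sparse $w$, and $|I|\le k/4$ wherever $\zeta>0$. Also $\|\nabla\zeta\|\le Cb/\sqrt k$. The RIP gives
$$\|p\|^2\le2\vartheta^2|I|,\qquad\|\nabla p\|_{\rm op}\le C\vartheta b\le C\theta,\qquad\|\nabla p\|_{\rm HS}^2\le C\theta^2|I|.$$
The last bound holds because $\nabla p$ has rank at most $|I|$ almost everywhere. In particular, the maps $w\mapsto w\pm p(w)$ are bi-Lipschitz bijections.

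Let $I'=\{i:|q_i|>1/b\}$ and $J=I\cup I'$. Wherever $p\ne0$, the RIP gives
$$\min(|I'|,k)\le2b^2\|p\|^2\le|I|\le k/4.$$
Consequently, for every $w$,
$$|J|\le2|I|,\qquad\sum_{i\in J}q_i^2\le4\vartheta^2|I|,\qquad u_i+|q_i|\le b_0\ \text{ for }i\notin J.\tag{14}$$

**Entropy.** The change of variables formula gives
$$\sum_\pm\mathrm{KL}(\mu_\pm\|\gamma_\Omega)=\mathbb E\Big[\Omega(w+p)+\Omega(w-p)-2\Omega(w)-\log\det\big(\mathrm{Id}-(\nabla p)^2\big)\Big].$$
The integrand is at most $\|p\|^2+c\sum_{i\in J}q_i^2+2\|\nabla p\|_{\rm HS}^2$. Since $c\le1$, its expectation is at most $C\theta^2k_0$.

**Activity.** For $i\notin J$, both $\bar g(u_i\pm q_i)$ and $V(u_i\pm q_i)$ are negligible. For $i\in J$, use $V\le C$ and $\bar g(u_i\pm q_i)\le\bar g(u_i)+C|q_i|/\sigma$. Lemma 4 and (14) then give $S\le Ck_0$.

**Predictions.** By Taylor's theorem, $|\bar g''|\le C\rho$ and (14),
$$\sum_i\big|f_i^*/m-\mathbb E[\bar g'(u_i)q_i]\big|\le C\rho\vartheta^2k_0+\text{negligible}.$$
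The RIP controls the interference between samples:
$$\sum_{i\in I}\big|q_i-\vartheta\zeta y_i\chi(u_i)\big|\le\delta\vartheta|I| .$$
We have $|\bar g'|\le C/\sigma$ everywhere, and $\bar g'$ is negligible wherever $\chi\ne1$. Also $\zeta=1$ except with negligible probability. Hence
$$\sum_i\big|\mathbb E[\bar g'(u_i)q_i]-\vartheta y_i\mathbb E\bar g'(u_i)\big|\le C\vartheta k_0\,\delta/\sigma .$$
Lemma 4(b), applied to $\bar g'$, gives $\sum_i|\mathbb E\bar g'(u_i)-\kappa|\le C\beta\rho^2k_0$. Since $m\vartheta\kappa=M$ and $m\vartheta k_0\le CMn$, these estimates yield
$$\|f^*-My\|_1\le CMn\big(\rho\theta+\delta/\sigma+\beta\rho^2\big)\le CMn/Q.\qquad\square$$
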